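\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\smin}{S_{\min}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}

\title{A short Gaussian proof of unbounded Holevo additivity gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Wang proved that the two-use Holevo additivity gap can grow linearly in
the number of output qubits, at a quadratic cost in input qubits. We give
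a short proof with the same rates and a smaller input dimension. For all
integers $K\ge2$ and $n\ge1$, there is a channel $T$ with output dimension
$K^n$, any prescribed input dimension at least $K^{2n^2+4n}$, and
\[
 \chi(T)\le n\log_2(1+9/K),\qquad
 \chi(T^{\otimes2})\ge n\,\frac{\log_2K}{K}.
\]
The resulting lower bound on the gap is positive when $\ln K>18$. The main
step uses Wick's formula and the Cauchy--Schwarz inequality to bound the
moments of an $n$-fold tensor product of Gaussian maps by those of one
centered Wishart matrix. The proof needs no free groups, Haagerup
inequality, strong convergence or linearization.
\end{abstract}

\section{Introduction and main results}

Since Hastings's counterexample \cite{Hastings}, it has been known that
inputs entangled across two uses of a quantum channel can carry more
classical information than product inputs. For a long time the largest
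proved advantage was just under one bit \cite{BCN}. Wang \cite{Wang}
recently showed that the advantage is unbounded, and that a gap of order
$n$ needs only $O(n)$ output qubits and $O(n^2)$ input qubits. This note
gives an elementary proof of that theorem.

Write $M_d$ for the complex $d\times d$ matrices, $\log=\log_2$, and
$S(\rho)=-\Tr\rho\log\rho$. For a channel $\Phi$, that is, a completely
positive trace-preserving map between matrix algebras, put
\[
 \smin(\Phi)=\min_\rho S(\Phi(\rho)),\qquad
 \chi(\Phi)=\sup_{\{p_x,\rho_x\}}
 \Bigl[S\Bigl(\sum_xp_x\Phi(\rho_x)\Bigr)-\sum_xp_xS(\Phi(\rho_x))\Bigr].
\]
The quantity to be made large is
$\Delta_\chi(\Phi)=\chi(\Phi^{\otimes2})-2\chi(\Phi)$.

\paragraph{Our approach.}
We keep the outline of \cite{Wang}. The channel is built from a tensor
product of $n$ independent random factors. Every single-use output has
small purity, while a Bell input to two uses saves a fixed amount of
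entropy in each factor. The difficulty lies in the purity bound. It must
cover inputs entangled across all $n$ factors, although the dimension of
each factor is only exponential in $n$.

Wang starts from a Haagerup inequality on a product of free groups
\cite{CY} and transfers it to finite unitary matrices. The transfer uses
an embedding into two-generator groups, a sequence of linearizations, and
an explicit version of the strong-convergence estimates of \cite{BC},
for which two path counts have to be corrected.

We use real Gaussian matrices $G_1,\ldots,G_k$ in each factor and work in
finite dimensions throughout. Up to normalization, an output observable
$A$ that is traceless in each factor is pulled back to a combination
$\Lambda(A)$ of tensor products of the matrices $G_a^TG_b-\delta_{ab}I$.
Wick's formula writes $\E\Tr\Lambda(A)^p$ as a sum of contractions of $p$
copies of $A$. The weights in this sum are nonnegative and do not depend on
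$k$. No copy of $A$ is contracted with itself, so Cauchy--Schwarz bounds
every contraction by $\norm A_2^p$. The weights can then be summed by
looking at the case $k=1$. For $r$ factors, Hermitian $A$ and even $p$,
the result is
\[
 \E\Tr\Lambda(A)^p\le\norm A_2^p\,\bigl[\E\Tr(G_1^TG_1-I)^p\bigr]^r .
\]
This has no error term and no upper limit on $p$. We can therefore take
$p$ large enough for a union bound over a net of observables. The only
random-matrix estimate we quote is the classical tail bound
\eqref{eq:DS} for the norm of one Gaussian matrix.

\paragraph{Results.}
Following \cite{Wang}, set
\[
 a_K=\log(1+9/K),\qquad \delta_K=\frac{\log K}{K}-2a_K .
\]
Then $\delta_K>0$ whenever $\ln K>18$.

\begin{theorem}\label{thm:main}
Let $K\ge2$, $n\ge1$ and $D\ge K^{2n^2+4n}$ be integers. There is a
channel $T:M_D\to M_{K^n}$ with
\begin{equation}\label{eq:main}
 \chi(T)\le na_K,\qquad \chi(T^{\otimes2})\ge n\,\frac{\log K}{K}.
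\end{equation}
In particular, $\Delta_\chi(T)\ge n\delta_K$.
\end{theorem}

\begin{remark*}[Comparison with Wang's theorem]
Theorem~1.1 of \cite{Wang} assumes $K\ge2$ and
$n\ge\lceil256(1+\ln K)^2\rceil$, and takes
\[
 D=2N^nK^{2n},\qquad N=\bigl\lceil e^{40(7\ln K+2)n}\bigr\rceil .
\]
It asserts \eqref{eq:main} with $na_K+2\log\frac{n+1}{n-1}$ in place of
$na_K$, and hence $\Delta_\chi(T)\ge n\delta_K-4\log\frac{n+1}{n-1}$.
Since $N\ge K^{280n}$, Theorem~\ref{thm:main} contains this statement.
It also removes the threshold on $n$ and the correction term, and it lowers
the number of input qubits from more than $280n^2\log K$ to
$(2n^2+4n)\log K$. As in \cite{Wang}, taking
$n=\lceil K/\sqrt{\ln K}\rceil$ and $K\to\infty$ gives channels with
$\chi(T)\to0$ and $\chi(T^{\otimes2})\to\infty$.
\end{remark*}

\paragraph{Related work.}
The arguments of Section~\ref{sec:channels} are known ones, adapted to our
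channels and proved here in full. Purity bounds were used for
nonadditivity in \cite{ASW}, and Collins \cite{Collins} derived them from
norm bounds on the adjoint channel. The decomposition of an observable
according to its nontrivial tensor factors follows Collins and Youn
\cite{CY}. The Bell overlap is due to Hayden and Winter \cite{HW}, and the
passage from output entropy to Holevo information is due to Shor
\cite{Shor}. Fukuda, Hasebe and Sato \cite{FHS} treated a single channel
made from normalized Gaussian matrices, by strong convergence. Real
isometries, which make a channel equal to its conjugate, appear in
\cite{FN}. Wu \cite{Wu} obtained a small fixed gap in explicit dimensions
by comparison with Gaussian vectors.

Bounding Wick terms one at a time and resumming them into a moment of one
Gaussian matrix is a known method for sums $\sum_iB_i\otimes G_i$; see
Haagerup and Thorbj{\o}rnsen \cite{HT}, Buchholz \cite{Buchholz} and
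Pisier \cite{Pisier}. Diagrams without self-contractions, and their
Cauchy--Schwarz bound, are standard tools for Gaussian chaos; see
\cite{Janson} for background. Our contribution is the version for tensor
products of centered quadratic expressions in Lemma~\ref{lem:compare}, and
the observation that it replaces both the free model and its finite
approximation in \cite{Wang}.

Deterministic constructions with unbounded gaps are given in
\cite{SG,CLW,ZCW}. They also avoid strong convergence, by damping or
rejecting exceptional inputs. Their input-qubit bounds are exponential in
the gap (see the comparisons in \cite{Wang,ZCW}), so they do not yield
Wang's theorem.

\paragraph{Limitations and open questions.}
We prove existence only, and we do not know whether the input cost can be
made linear in the gap. Our channels differ from Wang's, so the auxiliary
estimate for unitary tuples in \cite[Proposition~3.1]{Wang} is neither used
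nor reproved. When $\delta_K\le0$, the bounds \eqref{eq:main} assert no
superadditivity, and we meet them with a depolarizing channel. The Gaussian
construction covers every $K$ with $\delta_K>0$.

\paragraph{On AI usage.}
This note was written by an AI model. Its proofs have not been formally
verified.

\section{From a norm bound to a Holevo gap}\label{sec:channels}

We write $\norm\cdot$ for the operator norm, $\norm\cdot_2$ for the
unnormalized Hilbert--Schmidt norm, and $[k]=\{1,\ldots,k\}$. Fix integers
\begin{equation}\label{eq:parameters}
 k\ge10^6,\qquad n\ge1,\qquad d=k^{2n+2}.
\end{equation}
In the proof of Theorem~\ref{thm:main} we will take $k=\lceil K/4\rceil$.

Given real $3d\times d$ matrices $G_{a,j}$, with $a\in[k]$ and $j\in[n]$,
define linear maps $\Lambda_j:M_k\to M_d$ and their tensor products by
\[
 \Lambda_j(A)=\sum_{a,b=1}^kA_{ab}
   \bigl(G_{a,j}^TG_{b,j}-\delta_{ab}I\bigr),
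 \qquad \Lambda_J=\bigotimes_{j\in J}\Lambda_j\quad(J\subseteq[n]).
\]
These maps send Hermitian matrices to Hermitian matrices. In this section
we assume that
\begin{equation}\label{eq:norm}
 \norm{\Lambda_J(A)}\le1.492^{|J|}\norm A_2
 \quad\text{for all nonempty $J\subseteq[n]$ and Hermitian
 $A\in M_k^{\otimes J}$}.
\end{equation}
Section~\ref{sec:gaussian} shows that Gaussian matrices satisfy this with
high probability. The decimal constants have a single source. For the shape
$3d\times d$, the spectral edge of a centered Wishart matrix is
$2/\sqrt3+1/3=1.4880\ldots$, and we absorb all errors in the distance
from this number to $3/2$.

\subsection{The block channel and its output entropy}

Apply \eqref{eq:norm} with $J=\{j\}$ and $A=I_k$. It gives
\[
 Q_j:=\sum_{a=1}^kG_{a,j}^TG_{a,j}=kI+\Lambda_j(I_k)
 \ge\bigl(k-1.492\sqrt k\bigr)I\ge0.998\,kI .
\]
Hence
\[
 V_j=\sum_{a=1}^k\ket a\otimes G_{a,j}Q_j^{-1/2}:
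 \ \C^d\longrightarrow\C^k\otimes\C^{3d}
\]
is an isometry with real entries. Let $F_j:M_d\to M_k$ be the channel that
applies $V_j$ and traces out $\C^{3d}$, and let
$F=F_1\otimes\cdots\otimes F_n$. The adjoint
$F_j^*(A)=V_j^*(A\otimes I)V_j$ satisfies
\begin{equation}\label{eq:adjoint}
 F_j^*(I)=I,\qquad
 F_j^*(A)=Q_j^{-1/2}\Lambda_j(A)Q_j^{-1/2}\quad\text{if }\Tr A=0 .
\end{equation}

\begin{lemma}[One use]\label{lem:one}
$\smin(F)\ge n\log k-n\log\bigl(1+\frac9{4k}\bigr)$.
\end{lemma}
\begin{proof}
Let $\rho$ be a state and $\sigma=F(\rho)$. Split each factor as
$M_k=\C I\oplus M_k^0$, where $M_k^0$ is the space of traceless matrices.
This gives a Hilbert--Schmidt orthogonal decomposition
\[
 \sigma=\sum_{J\subseteq[n]}A_J\otimes I_{[n]\setminus J},
 \qquad A_J=A_J^*\in(M_k^0)^{\otimes J},\qquad A_\varnothing=k^{-n}.
\]
If $|J|=r\ge1$, then orthogonality, \eqref{eq:adjoint} and
\eqref{eq:norm} give
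\[
 k^{n-r}\norm{A_J}_2^2
 =\Tr\bigl[\sigma(A_J\otimes I)\bigr]
 =\Tr\bigl[\rho\,F^*(A_J\otimes I)\bigr]
 \le\frac{\norm{\Lambda_J(A_J)}}{(0.998\,k)^r}
 \le\Bigl(\frac3{2k}\Bigr)^r\norm{A_J}_2 .
\]
Thus $\norm{A_J}_2\le(3/2)^{|J|}k^{-n}$ for every $J$, and
\[
 \Tr\sigma^2=\sum_Jk^{n-|J|}\norm{A_J}_2^2
 \le k^{-n}\sum_J\Bigl(\frac9{4k}\Bigr)^{|J|}
 =k^{-n}\Bigl(1+\frac9{4k}\Bigr)^n .
\]
Finally, $S(\sigma)\ge-\log\Tr\sigma^2$ by concavity of the logarithm.
\end{proof}

\subsection{The Bell input}

Let $\ket{\omega_m}=m^{-1/2}\sum_{i=1}^m\ket{ii}$ and
$\Omega_m=\ket{\omega_m}\bra{\omega_m}$.

\begin{lemma}[Two uses]\label{lem:two}
$S\bigl((F\otimes F)(\Omega_{d^n})\bigr)
\le2n\log k-\frac n{3k}\log\frac k9$.
\end{lemma}
\begin{proof}
Up to the order of the tensor factors, the output is the product of the
states $\tau_j=(F_j\otimes F_j)(\Omega_d)$. Because $V_j$ is a real
isometry,
\[
 \bra{\omega_{3kd}}V_j\otimes V_j\ket{\omega_d}
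 =\frac{\Tr V_j^TV_j}{\sqrt{3kd}\,\sqrt d}=\frac1{\sqrt{3k}} .
\]
After reordering factors,
$\Omega_{3kd}=\Omega_k\otimes\Omega_{3d}\le\Omega_k\otimes I$. It follows
that $\Tr(\tau_j\Omega_k)\ge1/(3k)$.

Put $Y=I+(k/3-1)\Omega_k$. Then $\log Y=\log(k/3)\,\Omega_k$ and
$\Tr Y\le k^2e^{1/(3k)}$. The relative entropy of $\tau_j$ with respect to
$Y/\Tr Y$ is nonnegative, so
\[
 S(\tau_j)\le\log\Tr Y-\Tr(\tau_j\log Y)
 \le2\log k-\frac1{3k}\log\frac k{3e}.
\]
Use $3e<9$ and sum over $j$.
\end{proof}

\subsection{Passing to Holevo information}

\begin{proposition}\label{prop:holevo}
Assume \eqref{eq:parameters} and \eqref{eq:norm}. Then there is a channel
$T$ with input dimension $k^{2n^2+4n}$ and output dimension $k^n$ such that
\[
 \chi(T)\le n\log\Bigl(1+\frac9{4k}\Bigr),\qquad
 \chi(T^{\otimes2})\ge\frac n{3k}\log\frac k9 .
\]
\end{proposition}
\begin{proof}
Let $L=k^n$, and let $W_z$, $z\in\mathbb Z_L^2$, be the shift-and-phase
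(Weyl) unitaries on $\C^L$. The average of $W_zYW_z^*$ over $z$ is
$(\Tr Y)I/L$ for every $Y\in M_L$. Define
$T:M_{L^2}\otimes M_{d^n}\to M_L$ by
\[
 T(\rho)=\sum_zW_z\,
 F\bigl((\bra z\otimes I)\rho(\ket z\otimes I)\bigr)\,W_z^* .
\]
Its input dimension is $L^2d^n=k^{2n^2+4n}$. Each output of $T$ is a
mixture of unitary conjugates of outputs of $F$. Concavity of entropy gives
$\chi(T)\le\log L-\smin(F)$, and Lemma~\ref{lem:one} proves the first
bound.

For two uses, send independent uniform labels $z,z'$ together with
$\Omega_{d^n}$. The output is $(F\otimes F)(\Omega_{d^n})$ conjugated by
$W_z\otimes W_{z'}$, and its average over the labels is $I/L^2$. Hence
$\chi(T^{\otimes2})\ge2\log L-S((F\otimes F)(\Omega_{d^n}))$, and
Lemma~\ref{lem:two} proves the second bound.
\end{proof}

\section{Gaussian realization of the norm bound}\label{sec:gaussian}

From now on, all entries of all the matrices $G_{a,j}$ are independent real
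Gaussian variables with mean zero and variance $1/(3d)$. We write $G$ for
one such matrix.

\begin{proposition}\label{prop:norm}
For the parameters \eqref{eq:parameters}, the bound \eqref{eq:norm} holds
with probability at least $1-\exp(-k^{2n})$.
\end{proposition}

The proof has three steps.

\subsection{Step 1: compare with one Wishart matrix}

\begin{lemma}[Moment comparison]\label{lem:compare}
For every even $p\ge2$, nonempty $J\subseteq[n]$ and Hermitian
$A\in M_k^{\otimes J}$,
\[
 \E\Tr\Lambda_J(A)^p\le\norm A_2^p\,\bigl[\E\Tr(G^TG-I)^p\bigr]^{|J|}.
\]
\end{lemma}
\begin{proof}
For centered, jointly Gaussian real variables $g_1,\ldots,g_{2p}$, Wick's
formula \cite{Janson} states that
$\E\,g_1\cdots g_{2p}=\sum_\pi\prod_{\{u,v\}\in\pi}\E g_ug_v$, where $\pi$
runs over the pairings of $[2p]$. Call a pairing \emph{proper} if it
contains none of the pairs $\{2s-1,2s\}$. Then
\begin{equation}\label{eq:wick}
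 \E\prod_{s=1}^p\bigl(g_{2s-1}g_{2s}-\E g_{2s-1}g_{2s}\bigr)
 =\sum_{\pi\text{ proper}}\ \prod_{\{u,v\}\in\pi}\E g_ug_v .
\end{equation}
Indeed, when the left side is expanded, a pairing that contains exactly
$t\ge1$ of the pairs $\{2s-1,2s\}$ receives the total coefficient
$(1-1)^t=0$.

\emph{One factor.}
Omit $j$ and put $X_{ab}=G_a^TG_b-\delta_{ab}I=G_a^TG_b-\E G_a^TG_b$. For
$a_1,\ldots,a_{2p}\in[k]$,
\[
 \Tr\bigl(X_{a_1a_2}\cdots X_{a_{2p-1}a_{2p}}\bigr)
 =\sum_{y,x}\prod_{s=1}^p\bigl(g_{2s-1}g_{2s}-\E g_{2s-1}g_{2s}\bigr),
 \qquad g_u=(G_{a_u})_{y_ux_u}.
\]
The sum is over $y\in[3d]^{2p}$ and $x\in[d]^{2p}$ with $y_{2s-1}=y_{2s}$
and $x_{2s}=x_{2s+1}$ for all $s$, where $x_{2p+1}=x_1$. The covariances
are
$\E g_ug_v=\delta_{a_ua_v}\cdot\delta_{y_uy_v}\delta_{x_ux_v}/(3d)$.
Applying \eqref{eq:wick} and summing over $y,x$ gives
\begin{equation}\label{eq:weights}
 \E\Tr\bigl(X_{a_1a_2}\cdots X_{a_{2p-1}a_{2p}}\bigr)
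 =\sum_{\pi\text{ proper}}w(\pi)\prod_{\{u,v\}\in\pi}\delta_{a_ua_v},
\end{equation}
with weights $w(\pi)\ge0$ that do not depend on $a_1,\ldots,a_{2p}$. We need
only their total, which we find by setting every $a_u=1$:
\begin{equation}\label{eq:total}
 \sum_{\pi\text{ proper}}w(\pi)=\E\Tr(G^TG-I)^p .
\end{equation}

\emph{Several factors.}
Index the entries of $A$ by strings $\alpha,\beta\in[k]^J$, so that
\[
 \Lambda_J(A)=\sum_{\alpha,\beta}A_{\alpha\beta}
 \bigotimes_{j\in J}X^{(j)}_{\alpha(j)\beta(j)},
\]
where $X^{(j)}_{ab}$ is the matrix $X_{ab}$ of factor $j$. Expand the $p$th
power. The trace of each term is a product over $j$, and by independence so
is its expectation. Using \eqref{eq:weights} in each factor, we get
\begin{equation}\label{eq:expansion}
 \E\Tr\Lambda_J(A)^p
 =\sum_{\boldsymbol\pi}C_{\boldsymbol\pi}\prod_{j\in J}w(\pi_j),
 \qquad
 C_{\boldsymbol\pi}=\sum_{\alpha_1,\ldots,\alpha_{2p}}
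 A_{\alpha_1\alpha_2}\cdots A_{\alpha_{2p-1}\alpha_{2p}} .
\end{equation}
Here $\boldsymbol\pi=(\pi_j)_{j\in J}$ runs over tuples of proper pairings.
The sum defining $C_{\boldsymbol\pi}$ is restricted by
$\alpha_u(j)=\alpha_v(j)$ for all $j\in J$ and $\{u,v\}\in\pi_j$.

\emph{Bounding a contraction.}
View each of the $p$ copies of $A$ as an array with $2|J|$ indices in
$[k]$. The sum $C_{\boldsymbol\pi}$ has one summation index for each $j$ and
each pair in $\pi_j$. Since the pairings are proper, every summation index
occurs in exactly two \emph{different} arrays.

Merge any two arrays $B,B'$ by multiplying them and summing over all the
indices they share, if any. With suitably grouped indices this is a matrix
product, so by Cauchy--Schwarz the new array has Euclidean norm at most
$\norm B_2\norm{B'}_2$. Every remaining index still occurs in two different
arrays. After $p-1$ mergers only the scalar $C_{\boldsymbol\pi}$ is left,
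and therefore $|C_{\boldsymbol\pi}|\le\norm A_2^p$. Insert this in
\eqref{eq:expansion} and use $w\ge0$ and \eqref{eq:total}.
\end{proof}

\subsection{Step 2: bound the Wishart moment}

If $H$ is an $\ell\times d$ matrix of independent standard real Gaussian
variables, then \cite[Theorem~II.13]{DS}
\begin{equation}\label{eq:DS}
 \Pr\bigl\{\norm H>\sqrt\ell+\sqrt d+t\bigr\}\le e^{-t^2/2}
 \qquad(t\ge0).
\end{equation}

\begin{lemma}\label{lem:wishart}
If $p$ is even and $2\le p\le10^{-4}d$, then
$\E\Tr(G^TG-I)^p\le3d\cdot1.489^p$.
\end{lemma}
\begin{proof}
Let $c=1/\sqrt3$ and $\xi=\max\{0,\norm G-1-c\}$. By \eqref{eq:DS} with
$\ell=3d$, we have $\Pr\{d\xi^2>v\}\le e^{-3v/2}$ for $v\ge0$. Hence
\[
 \E e^{d\xi^2}\le1+\int_0^\infty e^ve^{-3v/2}\,dv=3 .
\]
The spectrum of $G^TG-I$ lies in $[-1,(1+c+\xi)^2-1]$. Since
$1<c(2+c)<1.4881$ and $1/c+1/(2+c)<3$,
\[
 \norm{G^TG-I}\le(c+\xi)(2+c+\xi)\le1.4881\,e^{3\xi}.
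\]
Now $3p\xi\le d\xi^2+9p^2/(4d)$, so
\[
 \E\Tr(G^TG-I)^p\le d\cdot1.4881^p\,\E e^{3p\xi}
 \le3d\bigl(1.4881\,e^{9p/(4d)}\bigr)^p\le3d\cdot1.489^p .\qedhere
\]
\end{proof}

\subsection{Step 3: pass to all observables}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
Let $m=k^{2n}$ and $p=2km$. Since $d=k^2m$ and $k\ge10^6$, we have
$p\le10^{-4}d$, $3d\le m^3\le e^{3m}$, and
\[
 q:=3d\Bigl(\frac{1.489}{1.49}\Bigr)^p\le e^{3m-p/1490}\le e^{-10m}.
\]
Fix $J$ with $|J|=r\ge1$ and a Hermitian $A\in M_k^{\otimes J}$ with
$\norm A_2=1$. As $p$ is even, $\norm{\Lambda_J(A)}^p\le\Tr\Lambda_J(A)^p$.
Markov's inequality and Lemmas~\ref{lem:compare} and~\ref{lem:wishart} give
\[
 \Pr\bigl\{\norm{\Lambda_J(A)}>1.49^r\bigr\}\le q^r\le e^{-10m}.
\]
The Hermitian matrices in $M_k^{\otimes J}$ form a real Euclidean space of
dimension at most $m$. By the usual volume bound, its unit sphere has a
$10^{-3}$-net with at most $2001^m\le e^{8m}$ points. There are fewer than
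$2^n\le e^m$ nonempty sets $J$. So, with probability at least $1-e^{-m}$,
we have $\norm{\Lambda_J(A)}\le1.49^{|J|}$ at every point of every net.

On this event, let $Z$ be the maximum of $\norm{\Lambda_J(A)}$ over the
whole unit sphere. Approximating a maximizer by a net point gives
$Z\le1.49^r+10^{-3}Z$. Thus $Z\le1.49^r/0.999\le1.492^r$, which is
\eqref{eq:norm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to find a channel satisfying \eqref{eq:main} with input
dimension $D'\le D$ and output dimension at most $K^n$. Indeed, we may embed
the output isometrically in $\C^{K^n}$ and precompose with the channel
\[
 P(\rho)=E^*\rho E+\Tr\bigl[(I-EE^*)\rho\bigr]\,I/D',
\]
where $E:\C^{D'}\to\C^D$ is an isometry. Both $P$ and $P\otimes P$ are
surjective on states, so neither Holevo quantity changes.

Suppose that $\delta_K>0$, that is, $\ln K>2K\ln(1+9/K)$. The right side
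increases with $K$. From $K\ge2$ we get $\ln K>4\ln5.5>6$, so $K>400$.
Repeating the argument gives $\ln K>800\ln1.0225>17$, so $K>2\cdot10^7$.
Let $k=\lceil K/4\rceil$. Then $10^6\le k\le K$ and
\[
 \frac9{4k}\le\frac9K,\qquad 3k\le0.76\,K,\qquad
 \ln\frac k9\ge\ln K-\ln36\ge0.76\ln K .
\]
By Proposition~\ref{prop:norm}, matrices satisfying \eqref{eq:norm} exist.
The channel of Proposition~\ref{prop:holevo} then satisfies
\eqref{eq:main}, and its dimensions are at most $K^{2n^2+4n}$ and $K^n$.

If $\delta_K\le0$, consider the depolarizing channels
$T_t(\rho)=t\rho+(1-t)(\Tr\rho)I/K^n$ on $M_{K^n}$, for $0\le t\le1$. Their
Holevo quantity $n\log K-S(T_t(\ket1\bra1))$ varies continuously from $0$
to $n\log K$. Choose $t$ with $\chi(T_t)=n(\log K)/(2K)$. This is at most
$na_K$ because $\delta_K\le0$, and product ensembles give
$\chi(T_t^{\otimes2})\ge2\chi(T_t)=n(\log K)/K$.
\end{proof}

\end{document}
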